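# The Limit of Corrections to the Turbo Decoder with Weakly Correlated Constituents

Claude

*Autonomous unpublished manuscript*

## Abstract

Ikeda, Tanaka and Amari described the stability of turbo decoding by the Fisher matrices of the two constituents, and its leading error by a curvature. We ask how much can be gained by this correction, or by any other, when both Fisher matrices are within a factor $1\pm\epsilon$ of their diagonals under every factorizable prior. For small $\epsilon$ and every block length, the beliefs at the equilibrium have mean error $O(\epsilon^2\log^{3/2}(1/\epsilon))$. We then construct codes and worst-case received words in this class for which an error of order $\epsilon^2/\log^4(1/\epsilon)$ is NP-hard to achieve. Unconditionally, no local correction achieves it. The exponent 2 therefore cannot be improved.

## 1 Introduction

A turbo decoder approximates the marginals of a posterior with two factors, each of which is tractable alone. Ikeda, Tanaka and Amari [12] studied it through information geometry. Their stability condition, which agrees with Richardson's [16], holds when the Fisher matrix of each constituent is close to its diagonal. Their perturbation analysis identifies the leading error with a computable curvature, but gives no bound on the remainder. One would expect that adding the curvature term, and then further terms, gives a decoder of higher order.

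We test this expectation where the stability condition holds with a wide margin. Call a constituent *$\epsilon$-weak* if its correlation matrix is within $\epsilon$ of the identity in operator norm under every factorizable prior. No sparsity or girth is assumed. For two such constituents and small $\epsilon$, we prove the following.

- The equilibrium has mean error $O(\epsilon^2\log^{3/2}(1/\epsilon))$, uniformly in the block length (Theorem 1).
- In the worst case, every local correction has error $\Omega(\epsilon^2/\log^4(1/\epsilon))$. So does every polynomial-time algorithm, unless P = NP (Theorem 2).

Earlier accuracy results use other structure, such as Gaussian densities [17] or decay of influence along the graph [11]. The loop series [8] is exact but has exponentially many terms. Weakness is a two-sided form of spectral independence under all external fields. The closest result is that of Anari et al. [2]: if the discrete Hessian of a log-density has small norm at every vertex, then the distribution is spectrally independent and can be sampled quickly. Their hypothesis passes from two factors to their product.

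Products of two factors are also tractable for matroid bases [6, 14], and under a curvature condition studied in [6]. Inapproximability is known for three determinantal factors [13]. Theorem 2 gives inapproximability for two factors whose spectral independence is arbitrarily close to that of independent bits. To our knowledge, both theorems are new.

The construction is a moiré pattern. Each constituent is a Riesz product of many faint waves, and no prior makes these waves strongly correlate the bits. The second constituent has slightly shifted frequencies. In the product the waves beat together and create two phases. As in Sly's reduction [18], we use the phase of a block as a spin.

## 2 Framework

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $\epsilon$ is below a small absolute constant. Unmarked norms are Euclidean or operator norms. $D[q;p]$ is the KL-divergence.

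### 2.1 Turbo Decoding

For $x\in\{-1,+1\}^N$, let

$$p(x)\propto\exp(c_0(x)+c_1(x)+c_2(x)),\qquad c_0(x)=h\cdot x,\qquad \eta=E_p[x].$$

As in [12], a turbo code has two sets of parity bits $y_{rj}(x)$, $r=1,2$, and each parity bit is a product of information bits. On a binary symmetric channel with flipping probability $(1-\tanh\beta)/2$, a received word gives

$$c_0=\beta\,\tilde x\cdot x,\qquad c_r=\beta\sum_j\tilde y_{rj}\,y_{rj}(x).\tag{1}$$

An *equilibrium* is a pair $(\xi_1^*,\xi_2^*)$ for which

$$p_0\propto e^{c_0+(\xi_1^*+\xi_2^*)\cdot x},\qquad p_1\propto e^{c_0+c_1+\xi_2^*\cdot x},\qquad p_2\propto e^{c_0+c_2+\xi_1^*\cdot x}$$

have a common mean $\eta^*$. Note that $p\propto p_1p_2/p_0$. The *error* of an estimate $\hat\eta$ is $\|\hat\eta-\eta\|_1/N$.

### 2.2 Weak Constituents

A *tilt* of a function $c$ is a distribution proportional to $e^{c(x)+\xi\cdot x}$. Its Fisher matrix $G$ is the covariance of $x$. If its mean is $m$, the diagonal of $G$ is $G_0=\operatorname{diag}(1-m_i^2)$. We call $c$ *$\epsilon$-weak* if every tilt satisfies

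$$(1-\epsilon)G_0\preceq G\preceq(1+\epsilon)G_0.\tag{2}$$

Weakness is preserved by adding linear functions and by adding weak functions of disjoint sets of bits. It is also preserved by fixing bits, which is a limit of tilts. If (2) holds with some other diagonal matrix in place of $G_0$, then it holds with $G_0$ and $3\epsilon$.

In the rest of Section 2 and in Section 3, $c_1$ and $c_2$ are arbitrary $\epsilon$-weak functions.

### 2.3 Cost Function and Equilibrium

For $m\in[-1,1]^N$, let $H(m)$ be the entropy of the product distribution with mean $m$, and put

$$\Phi_r(m)=\max_{q:\,E_qx=m}E_q[c_r-\log q]-H(m).$$

The maximum is concave and upper semicontinuous on a polytope, so $\Phi_r$ is continuous. It equals $c_r$ at the vertices.

For interior $m$, the maximizer is the tilt with field $\operatorname{artanh}m-\nabla\Phi_r(m)$. Hence $\nabla^2\Phi_r=G_0^{-1}-G^{-1}$. Write the correlation matrix of this tilt as $I+A$. Then $\|A\|\le\epsilon$, $A_{ii}=0$, and

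$$G_0^{1/2}\,\nabla^2\Phi_r\,G_0^{1/2}=A-A^2(I+A)^{-1}.$$

Call $\Phi$ *admissible* if it is $t_1\Phi_1+t_2\Phi_2$ plus an affine function, with $|t_r|\le4$. On every open face of the cube, in the free coordinates,

$$B=G_0^{1/2}\,\nabla^2\Phi\,G_0^{1/2}\quad\text{satisfies}\quad\|B\|\le C\epsilon,\qquad|B_{ii}|\le C\epsilon^2.\tag{3}$$

Since $\nabla^2H=-G_0^{-1}$, the function $\Phi+H/2$ is concave. Consequently, when any coordinates are held fixed, $\Phi+H$ has a unique maximizer in the remaining ones. That maximizer is interior in those coordinates, because $H/2$ has infinite inward slope at the boundary.

For $\Phi=c_0+\Phi_1+\Phi_2$, the function $-(\Phi+H)$ is the Bethe free energy. The equilibrium conditions read

$$\xi_r^*=\nabla\Phi_r(\eta^*),\qquad \nabla(\Phi+H)(\eta^*)=0.$$

Thus the equilibrium exists and is unique. By strong concavity, $\eta^*$ is 2-Lipschitz in $h$. The stability matrix $(G_0^{-1}G_1-I)(G_0^{-1}G_2-I)$ of [12, Theorem 3] is similar to $A_1A_2$, so its spectral radius is at most $\epsilon^2$.

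### 2.4 Fixing Bits

Write a face as $y\in\{-1,+1,*\}^N$, and let $n(y)$ be its number of free bits. For admissible $\Phi$, define

$$Z(y)=\sum_{x\in y}e^{\Phi(x)},\qquad Z_B(y)=\exp\max_{m\in y}(\Phi+H)(m),$$

where the sum runs over the vertices of $y$. Let $b(y)$ be the maximizer. Let $y^{i\pm}$ be $y$ with its free bit $i$ fixed to $\pm1$. We use the Fisher distance $d(m,m')=\|\arcsin m-\arcsin m'\|$.

We compare $Z$ and $Z_B$ one variable at a time, as is done for real stable factors in [19].

**Lemma 1.** *Let $\Phi$ be admissible.*

*(a) $Z_B(y^{i\pm})/Z_B(y)=(1\pm b_i(y))/2+O(\epsilon^2)$.*

*(b) $Z(y)=Z_B(y)\exp O(\epsilon^2n(y))$.*

*(c) Split the coordinates into sets $S$ and $J$. The map sending $m_S$ to the maximizer $m_J$ of $\Phi+H$ is $C\epsilon$-Lipschitz for $d$.*

*Proof.* Let $g(t)$ be the maximum of $\Phi+H$ on $y$ subject to $m_i=t$. The Schur complement formula and (3) give

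$$g''(t)=-\frac1{(1-t^2)[(I-B)^{-1}]_{ii}}=-\frac{1+O(\epsilon^2)}{1-t^2}.$$

Since $g'(b_i)=0$, two integrations give

$$g(\pm1)-g(b_i)=(1+O(\epsilon^2))\log\frac{1\pm b_i}2.$$

This proves (a), because $u^{1+O(\epsilon^2)}=u+O(\epsilon^2)$ uniformly on $[0,1]$. Summing over the two signs and iterating proves (b).

For (c), implicit differentiation gives

$$\mathrm d\arcsin m_J=(I-B_{JJ})^{-1}B_{JS}\;\mathrm d\arcsin m_S$$

in the interior. The map extends continuously to the boundary because the maximizer is unique. ∎

## 3 The Accuracy of the Equilibrium

### 3.1 Revealing a Set of Bits

In this subsection the model has $n$ bits, split into $S$ and $J$. We write $b=\eta^*$, and $p_0,p_1,p_2$ are the equilibrium distributions. Put $m^r(x_S)=E_{p_r}[x_J\mid x_S]$.

The next proof uses stochastic localization [7] and the entropic independence inequality of [1].

**Lemma 2.** *If a law $q$ of $x_S$ satisfies $D[q;p_r(x_S)]=O(\epsilon^2n)$, then*

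$$\|E_q\,m^r(x_S)-b_J\|=O\big(\epsilon^2\sqrt{n\log(1/\epsilon)}\big).$$

*Proof.* Draw $X\sim q$ and observe $Y_t=tX+\mathsf w_t$ up to time $T=4\log(1/\epsilon)$, where $\mathsf w$ is a Brownian motion. Let $\hat X_t=E[X\mid Y_t]$. Tilt $p_r$ by the field $Y_t$ on $S$, and let $m(t)$ and $G(t)$ be the resulting mean and covariance. Girsanov's formula and the chain rule give

$$D[q;p_r(x_S)]=\tfrac12E\int_0^T\|\hat X_t-m_S(t)\|^2dt+E\,D[q(x_S|Y_T);p_r(x_S|Y_T)].\tag{4}$$

Itô's formula gives $\mathrm dm_J=G_{JS}(\mathrm dY-m_S\,\mathrm dt)$, and (2) gives $\|G_{JS}\|\le\epsilon$. By (4) and Cauchy–Schwarz,

$$\|E\,m_J(T)-b_J\|\le\epsilon\,E\int_0^T\|\hat X_t-m_S(t)\|\,dt=O(\epsilon^2\sqrt{nT}).$$

By Lemma 1(c), $\|m_J(T)-m^r(X)\|\le C\epsilon\,d(m_S(T),X)$. It therefore suffices to prove $E\,d(m_S(T),X)^2=O(\epsilon^2n)$. We pass through $\hat X_T$.

First, comparison with the estimator $\operatorname{sign}Y_T$ gives

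$$E\,d(\hat X_T,X)^2\le C\,E\sum_i(1-X_i\hat X_{T,i})=C\,E\|X-\hat X_T\|^2\le Cne^{-T/2}=C\epsilon^2n.$$

Second, the divergence from any distribution to a tilt of $c_r$ is at least the Bregman divergence of $-(\Phi_r+H)$ between their means. Since $\Phi_r+H/2$ is concave, this is at least half the sum of the one-bit divergences. By the Hellinger bound, it is at least $d^2/C$.

Apply this to $q(x_S|Y_T)\,p_r(x_J|x_S)$ and the tilt at time $T$. Then (4) gives $E\,d(\hat X_T,m_S(T))^2=O(\epsilon^2n)$. ∎

**Lemma 3.** *Let $b'(x_S)$ be the equilibrium mean of $x_J$ after $x_S$ is fixed. If $D[q;p(x_S)]=O(\epsilon^2n)$, then*

$$\|E_q\,b'(x_S)-b_J\|_1=O\big(\epsilon^2n\sqrt{\log(1/\epsilon)}\big).$$

*Proof.* We first check the hypothesis of Lemma 2. Extend $\log p_0$ to an affine function $\Psi_0$, and extend $\log p_r$ to $\Psi_r=\Phi_r+\text{affine}$. Each $\Psi_r+H$ has maximum $0$ at $b$. By concavity, the same holds for every admissible combination of the $\Psi_r$ whose coefficients sum to one. With $f_r=p_r/p_0$, Lemma 1(b) gives

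$$E_{p_0}f_1^{t_1}f_2^{t_2}=\exp O(\epsilon^2n)\qquad(|t_r|\le4).$$

Extend $q$ to all bits by $p(x_J|x_S)$. The variational formula for divergence gives

$$|E_q\log f_r|\le\tfrac14D[q;p_0]+C\epsilon^2n.$$

Since $p\propto p_0f_1f_2$, we get $D[q;p]\ge\frac12D[q;p_0]-C\epsilon^2n$. So $D[q;p_0]$, and hence each $D[q;p_r]$, is $O(\epsilon^2n)$.

By Lemma 2, it now suffices to show that for every $x_S$,

$$\|b'-m^1-m^2+b_J\|_1\le C\epsilon^2n.\tag{5}$$

By Lemma 1(c), these four vectors are within $d$-distance $C\epsilon\sqrt n$ of each other. Their stationarity equations give

$$z:=\operatorname{artanh}b'-\operatorname{artanh}m^1-\operatorname{artanh}m^2+\operatorname{artanh}b_J=\sum_{r=1,2}\big(\nabla\Phi_r(b')-\nabla\Phi_r(m^r)\big),$$

where gradients are taken on the face determined by $x_S$.

Write the four $i$th coordinates as sines of angles in $(-\pi/2,\pi/2)$. Let $\Delta_i$ be the length of the interval these angles span, and let $w_i$ be their least cosine. Then $\sum_i\Delta_i^2\le C\epsilon^2n$. Integrating (3) along straight segments in the angles gives $\|(w_iz_i)_i\|\le C\epsilon^2\sqrt n$.

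On the $i$th interval, the function $\sin\alpha-w_i^2\operatorname{artanh}(\sin\alpha)$ has derivative

$$(\cos\alpha-w_i)(1+w_i/\cos\alpha)\in[0,2\Delta_i].$$

Hence $|b_i'-m_i^1-m_i^2+b_i|\le w_i^2|z_i|+4\Delta_i^2$. Summing over $i$ proves (5). ∎

### 3.2 Decoding Error

We now take $\Phi=c_0+\Phi_1+\Phi_2$. We reveal about half of the remaining bits in each round, and stop after $R=\lceil2\log_2(1/\epsilon)\rceil$ rounds.

Give each bit a level $g_i\in\{1,\dots,R+1\}$, with a prior $P$ under which the levels are independent and $P(g_i>l)=2^{-l}$ for $l\le R$. Each bit with $g_i\le R$ also has a sign. Let $y^l$ be the face that fixes the bits of level at most $l$ to their signs.

Give each configuration of levels and signs the weight $P(g)Z_B(y^R)$. Let $\tilde Z$ be the total weight, and let $E$ denote expectation under the normalized weights. Write $Z$ for the sum over the whole cube. Lemma 1(b) and differentiation give

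$$|\log\tilde Z-\log Z|\le C\epsilon^22^{-R}N\le C\epsilon^4N,\qquad\nabla_h\log\tilde Z=E\,b(y^R).\tag{6}$$

Condition on the levels and signs of all bits other than $i$. Let $y$ be the final face with $i$ left free. Lemma 1(a) has two consequences.

1. The conditional law of $g_i$ equals its prior up to factors $1+O(\epsilon^2)$.
2. The conditional mean of $b_i(y^R)$ is $b_i(y)+O(\epsilon^2)$.

Define $a_i^l=2^lE[1_{g_i>l}\,b_i(y^l)]$. Then $a^0=\eta^*$, and the two facts give $a_i^R=E\,b_i(y^R)+O(\epsilon^2)$. Moreover,

$$a_i^{l+1}-a_i^l=2^{l+1}E\big[1_{g_i>l+1}\big(b_i(y^{l+1})-b_i(y^l)\big)\big]+2^lE\big[(2\cdot1_{g_i>l+1}-1_{g_i>l})\,b_i(y^l)\big].$$

On the event $g_i>l$, the face $y^l$ is determined by the other bits. So the second term is $O(\epsilon^2)$ by fact 1.

For the first term, condition on all levels and on $y^l$. Put $S=\{i:g_i=l+1\}$ and $J=\{i:g_i>l+1\}$. By Lemma 1(b), the conditional law of $x_S$ is proportional to

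$$Z(y^{l+1})\exp O(\epsilon^2n(y^l)).$$

Thus Lemma 3 applies on the face $y^l$. Fact 1 gives $E\,n(y^l)\le C2^{-l}N$, so

$$\|a^{l+1}-a^l\|_1\le C\epsilon^2N\sqrt{\log(1/\epsilon)}.$$

Summing over the rounds, we obtain for every $h$

$$\|\nabla_h\log\tilde Z-\eta^*\|_1\le C\epsilon^2N\log^{3/2}(1/\epsilon).\tag{7}$$

Finally, put $u=\operatorname{sign}(\eta-\eta^*)$ and $\tau=\epsilon^2$. Convexity of $\log Z$ in $h$, together with (6), (7) and the Lipschitz property of $\eta^*$, gives

$$\tau\,u\cdot\eta\le\log\frac{Z(h+\tau u)}{Z(h)}\le\tau\,u\cdot\eta^*+\tau^2N+C\tau\epsilon^2N\log^{3/2}(1/\epsilon)+C\epsilon^4N.$$

Dividing by $\tau N$ proves the upper bound.

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, let $c_0$ be linear, and let $c_1,c_2$ be $\epsilon$-weak functions of any number of bits. Then the equilibrium is unique and stable, and*

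$$\frac1N\|\eta-\eta^*\|_1\le C\epsilon^2\log^{3/2}(1/\epsilon).$$ ∎

## 4 The Limit of Corrections

### 4.1 Two Riesz Products

Fix a small absolute constant $\kappa>0$, to be chosen in Section 4.5. Until then the constants $C$ do not depend on $\kappa$. Let $a>0$ be small in terms of $\kappa$, and put

$$k=\lceil a^{-4}\rceil,\qquad n=\Big\lceil\frac{\pi^2k}{2\kappa a^2}\Big\rceil,\qquad\ell=\log n,\qquad\lambda=a^2k.$$

Let $W$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries. Let $W'$ be obtained by adding $1/k$ to every entry. On a block of $n$ bits, define

$$F(x)=\sum_{\mu=1}^k\log\big(1+a\cos(Wx)_\mu\big),\qquad F'(x)=\sum_{\mu=1}^k\log\big(1-a\cos(W'x)_\mu\big).$$

**Lemma 4.** *With probability tending to one as $a\to0$, both $W$ and $W'$ have the following properties. They hold simultaneously for all diagonal $0\preceq V\preceq I$, with $s=\operatorname{tr}V/k$.*

*(a) $\|WVW^T\|\le C(1+\ell s)$.*

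*(b) If $s\ge16$, at most $C\ell$ eigenvalues of $WVW^T$ are below $s/5$.*

*(c) $\sum_\mu W_{\mu i}^4\le C/k$ for every $i$.*

*Proof.* We use three standard facts about a $k\times m$ standard Gaussian matrix [10]. Its largest singular value has mean at most $\sqrt m+\sqrt k$. For $m\ge k$, its smallest has mean at least $\sqrt m-\sqrt k$. Each tail of a 1-Lipschitz function at distance $u$ from its mean has probability at most $e^{-u^2/2}$.

For a set $S$ of $m$ columns, these facts give $\|W_S\|^2\le C(1+\ell m/k)$, except with probability $n^{-3m}$. Take a union bound over $S$. Every $V$ is a convex combination of indicators of sets of size at most $\lceil sk\rceil$, which proves (a).

Let $r_0=\lceil96\ell\rceil$ and $m\ge16k$. The minimum of $\|\Pi\sqrt k\,W_S\|_{\rm Frob}$ over orthogonal projections $\Pi$ of rank $r_0$ is 1-Lipschitz in $\sqrt k\,W_S$. Its mean is at least $\frac34\sqrt{r_0m}$. It is therefore at least $\frac12\sqrt{r_0m}$, except with probability $n^{-3m}$. Take a union bound again.

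The linear function $\operatorname{tr}(\Pi WVW^T)$ of $V$ has nonnegative coefficients. So it is at least its minimum over indicators of sets of size $\lfloor sk\rfloor$, and hence at least $r_0s/5$. This proves (b).

By the fourth-moment inequality, (c) fails for one column with probability $O(k^{-2})$, and $n=o(k^2)$.

For $W'$, (a) follows from $\|(W'-W)V^{1/2}\|^2=s$, and (c) is immediate. The quadratic forms in (b) agree on the hyperplane orthogonal to $(1,\dots,1)$, so the count changes by at most one. ∎

### 4.2 A Condition for Weak Correlation

Let $\partial_if$ be half the difference between the values of $f$ at $x_i=+1$ and $x_i=-1$. The next lemma is a variant of [2, Theorem 2] in which the Hessian is weighted by conditional variances. We prove it by the Bochner method of [5].

**Lemma 5.** *Let $q$ be a positive distribution on the cube, and let $\delta$ be small. Put $v_i(x)=\operatorname{Var}_q(x_i\mid x_{-i})$ and $V=\operatorname{diag}(v_i)$. Put $K_{ij}(x)=\partial_i\partial_j\log q$, so that $K_{ii}=0$. Suppose that at every $x$, and for all $i,j$,*

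$$\|V^{1/2}KV^{1/2}\|\le\delta,\qquad|K_{ij}|\le\delta,\qquad\sum_jv_jK_{ij}^2\le\delta.$$

*Then the covariance of $q$ satisfies (2) with $\epsilon=C\delta$.*

*Proof.* Let $e_i=x_i-E[x_i\mid x_{-i}]$. For a function $f$, put $f_i=\partial_if$ and

$$\mathcal Lf=\sum_i\big(f-E[f\mid x_{-i}]\big)=\sum_ie_if_i,\qquad\mathcal E(f)=E[f\mathcal Lf]=\sum_iE[v_if_i^2].$$

Condition on all bits but two, labelled 1 and 2. Their law is $e^{h_1x_1+h_2x_2+Kx_1x_2}/Z$, where $K=K_{12}$. We can write $f_1=\alpha_1+\gamma x_2$ and $f_2=\alpha_2+\gamma x_1$. The conditional probability of $(x_1,x_2)$, multiplied by $e_1e_2$, equals

$$\frac{x_1x_2\,e^{-Kx_1x_2}}{Z\cosh(h_1+Kx_2)\cosh(h_2+Kx_1)}=\frac w4x_1x_2\big(1-Kx_1x_2-Kx_2\tanh h_1-Kx_1\tanh h_2+O(K^2)\big),$$

where $w=4/(Z\cosh h_1\cosh h_2)$. Also $E[v_1v_2]=w(1+O(K))$. The terms $K\alpha_1\alpha_2$ therefore cancel in the conditional expectation

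$$E[(e_1e_2+Kv_1v_2)f_1f_2]=w\big(\gamma^2+O(|K|\gamma^2+|K\gamma|\,\|\alpha\|+K^2\|\alpha\|^2)\big).\tag{8}$$

This is at least $w(\gamma^2/2-CK^2\|\alpha\|^2)$. Since $\|\alpha\|^2\le2(f_1^2+f_2^2)+4\gamma^2$ pointwise, it is at least $-CK^2E[v_1v_2(f_1^2+f_2^2)]$.

Average over the conditioning and sum over pairs. The hypotheses give

$$E(\mathcal Lf)^2\ge(1-C\delta)\,\mathcal E(f).$$

The operator $\mathcal L$ is self-adjoint and nonnegative, and its kernel consists of the constants. Its other eigenvalues are thus at least $1-C\delta$, so $\operatorname{Var}f\le(1+C\delta)\mathcal E(f)$.

For $f=u\cdot x$ we have $\gamma=0$, and (8) also gives $E(\mathcal Lf)^2\le(1+C\delta)\mathcal E(f)$. By Cauchy–Schwarz, $\mathcal E(f)^2\le\operatorname{Var}f\cdot E(\mathcal Lf)^2$. Together these show

$$\operatorname{Var}(u\cdot x)=(1+O(\delta))\sum_iu_i^2\,Ev_i,$$

which compares the covariance with a diagonal matrix. ∎

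### 4.3 Weakness of Each Constituent

**Lemma 6.** *If the conclusions of Lemma 4 hold, then $F$ and $F'$ are $Ca\ell^2$-weak.*

*Proof.* The two proofs are identical, so we treat $F$. Fix a field $\xi$, and put $s=k^{-1}\sum_i\operatorname{sech}^2\xi_i$.

*Case 1: $s<160\ell$.* Here the prior leaves little variance, and we use Lemma 5.

Expand $\log(1+a\cos y)=\sum_{\omega\in\mathbb Z}\phi_\omega e^{\mathrm i\omega y}$, where $|\phi_\omega|\le a^{|\omega|}$ for $\omega\ne0$. At a vertex $x$, define

$$U^\omega_{\mu i}=\tfrac12x_i\big(1-e^{-2\mathrm i\omega W_{\mu i}x_i}\big)=\mathrm i\omega W_{\mu i}+O(\omega^2W_{\mu i}^2).$$

Then, for $i\ne j$,

$$\partial_iF=\sum_{\omega,\mu}\phi_\omega e^{\mathrm i\omega(Wx)_\mu}U^\omega_{\mu i},\qquad K_{ij}=\sum_{\omega,\mu}\phi_\omega e^{\mathrm i\omega(Wx)_\mu}U^\omega_{\mu i}U^\omega_{\mu j}.$$

For any diagonal $0\preceq V\preceq I$, Lemma 4(a) and (c) give $\|U^\omega V^{1/2}\|^2\le C\omega^4(1+\ell\operatorname{tr}V/k)$, where the error term is bounded by its Frobenius norm. Deleting the diagonal of a matrix at most doubles its norm. Hence

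$$\|V^{1/2}\partial F\|^2\le Ca^2(k+\ell\operatorname{tr}V),\qquad\|V^{1/2}KV^{1/2}\|\le Ca(1+\ell\operatorname{tr}V/k).\tag{9}$$

Apply the first inequality to the indicator of $S=\{i:|\partial_iF(x)|>1\}$. It gives $|S|\le Ca^2(k+\ell|S|)$, so $|S|\le k$. Outside $S$,

$$v_i(x)=\operatorname{sech}^2(\xi_i+\partial_iF)\le e^2\operatorname{sech}^2\xi_i.$$

Thus $\sum_iv_i(x)\le C\ell k$ at every vertex.

Now apply the second inequality of (9) to $\operatorname{diag}(v_i(x))$, and to this matrix with one or two diagonal entries replaced by 1. This gives all the hypotheses of Lemma 5 with $\delta=Ca\ell^2$.

*Case 2: $s\ge160\ell$.* Here the prior averages the waves out.

Let $P$ be the product distribution with field $\xi$. Let $v_i=\operatorname{sech}^2\xi_i$ now denote its variances, and put $V=\operatorname{diag}(v_i)$. Write $|\nu|$ for the support size of $\nu$, and expand

$$e^{F(x)}=\sum_{\nu\in\{0,\pm1\}^k}(a/2)^{|\nu|}e^{\mathrm i\zeta\cdot x},\qquad\zeta=W^T\nu.$$

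Put $\rho_i=v_i\sin^2\zeta_i$ and $Q(\nu)=\sum_i\rho_i$. We claim that

$$\Sigma:=\sum_{\nu\ne0}(a/2)^{|\nu|}e^{-Q(\nu)/4}\le Ca\ell.\tag{10}$$

It suffices to bound the terms with $|\nu|=m$ by $(Ca\ell)^m$ in total. Let $C_1$ be a large absolute constant. If $m\ge k/(C_1\ell)$, the trivial bound $\binom km a^m$ is enough.

Otherwise let $S=\{i:|\zeta_i|>1\}$. By Lemma 4(a),

$$|S|\le\|\zeta_S\|^2\le Cm(1+\ell|S|/k)\le Cm+|S|/2,$$

so $\|\zeta_S\|^2=O(m)$. Let $\Pi$ project onto the eigenvectors of $WVW^T$ with eigenvalue below $s/5$. Since $\sin^2t\ge t^2/2$ for $|t|\le1$,

$$Q(\nu)\ge\frac s{10}\|\nu-\Pi\nu\|^2-Cm.$$

Call an index $\mu$ *heavy* if $\Pi_{\mu\mu}>1/(4m)$. By Lemma 4(b), there are at most $C\ell m$ heavy indices. At every other index, $|(\Pi\nu)_\mu|\le\sqrt{m\Pi_{\mu\mu}}\le1/2$.

If the support of $\nu$ contains $j$ indices that are not heavy, it follows that

$$e^{-Q(\nu)/4}\le C^me^{-sj/160}\le C^mk^{-j}.$$

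Summing over supports and signs gives at most $(Ca)^m(C\ell m+1)^m/m!$, which is at most $(Ca\ell)^m$ after enlarging $C$. This proves (10).

Let $Y_i=(x_i-\tanh\xi_i)/\sqrt{v_i}$. For a set $A$ of at most two bits, independence gives

$$\Big|E_P\,e^{\mathrm i\zeta\cdot x}\prod_{i\in A}Y_i\Big|^2=\prod_{i\in A}\rho_i\prod_{i\notin A}(1-\rho_i)\le e^{2-Q}\prod_{i\in A}\rho_i.$$

The sum over all such $A$ is at most $Ce^{-Q/2}$. The triangle inequality over $\nu$ now gives the following bounds.

- $E_Pe^F=1+O(\Sigma)$ and $\|E_P[e^FY]\|=O(\Sigma)$.
- The off-diagonal part of $E_P[e^FYY^T]$ has Frobenius norm $O(\Sigma)$.
- $E_P[e^FY_i]=O(\Sigma\sqrt{v_i})$ for each $i$.

Since $Y_i^2=1-2Y_i\tanh\xi_i/\sqrt{v_i}$, we also have $E_P[e^FY_i^2]=1+O(\Sigma)$. So the covariance of $Y$ under the tilt of $F$ is within $Ca\ell$ of the identity. ∎

### 4.4 Two Phases of the Product

Put $t(x)=\sum_ix_i/(\pi k)$, so that $(W'x)_\mu=(Wx)_\mu+\pi t(x)$. For the $n+1$ possible values of $t$, define

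$$z(t)=2^{-n}\sum_{x:\,t(x)=t}e^{F(x)+F'(x)},\qquad z_*=\max_tz(t),\qquad\Delta(t)=\big||t|-1\big|.$$

Both $F$ and $F'$ are even, so $z(-t)=z(t)$.

**Lemma 7.** *With probability tending to one as $a\to0$,*

$$z(t)\le z_*\,e^{-\kappa\lambda\Delta(t)^2}\qquad\text{whenever }\Delta(t)\ge3\sqrt\kappa.$$

*Proof.* The trigonometric polynomial $(1+a\cos y)(1-a\cos(y+\pi t))$ in $y$ has constant term $1-\frac{a^2}2\cos\pi t$. For fixed $x$, the variables $(Wx)_\mu$ are independent $N(0,n/k)$, so the other terms have expectation $O(e^{-n/2k})$. Hence, uniformly in $t$,

$$E_W\,z(t)=(1+o(1))\,\bar z(t),\qquad\bar z(t)=\Pr[t(x)=t]\,\Big(1-\frac{a^2}2\cos\pi t\Big)^k,$$

where $x$ is uniform. Binomial bounds and $a^4k=O(1)$ give

$$-2\kappa\lambda t^2-O(\ell)\le\log\bar z(t)+\frac\lambda2\cos\pi t\le-\kappa\lambda t^2+O(1).$$

By Markov's inequality, with probability tending to one, $z(t)\le n^2\bar z(t)$ for all $t$.

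Let $t_1$ be the possible value nearest to 1. Then $\bar z(t_1)\ge1$. We bound the second moment of $z(t_1)$.

If $|x\cdot x'|\le n/2$, every nonzero integer combination of $(Wx)_\mu$ and $(Wx')_\mu$ has variance at least $n/k$. Such pairs therefore contribute at most $(1+o(1))\bar z(t_1)^2$. The other pairs contribute at most $2e^{-n/8}(1+a)^{4k}=o(1)$. By Chebyshev's inequality, $z(t_1)\ge\bar z(t_1)/2$ with probability tending to one.

Since $\ell=o(\lambda)$, these estimates give

$$\log\frac{z(t)}{z_*}\le-\lambda\Big(\sin^2\frac{\pi\Delta}2+\kappa(t^2-4)\Big).$$

The bracket is at least $\Delta^2-4\kappa$ for $\Delta\le1$, at least $1/2$ for $1<\Delta\le3/2$, and at least $\kappa\Delta^2$ for $\Delta>3/2$. In all cases it is at least $\kappa\Delta^2$ when $\Delta\ge3\sqrt\kappa$. ∎

Fix one matrix $W$ satisfying Lemmas 4 and 7. Under the distribution proportional to $e^{F+F'}$, the statistic $t$ lies near $\pm1$, and the variance of $\sum_ix_i/\sqrt n$ is at least $\kappa/(Ca^2)$. Thus two arbitrarily weak functions can have a sum whose correlation matrix has an arbitrarily large eigenvalue.

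### 4.5 Decoding Error of Any Correction

We couple blocks by a small quadratic term. The following use of Gaussian decoupling is standard; see [3].

**Lemma 8.** *If $c$ is $\delta$-weak and $\|A\|^2\le\delta$, with $\delta$ small, then $c+\frac12\|Ax\|^2$ is $C\delta$-weak.*

*Proof.* A tilt of the new function is the $x$-marginal of

$$\exp\big(c(x)+\xi\cdot x+g\cdot Ax-\|g\|^2/2\big).$$

Given $g$, the law of $x$ is a tilt of $c$, with some mean $m_g$ and covariance $G_g\preceq2I$. The negative log-density of $g$ has Hessian $I-AG_gA^T\succeq I/2$. The Poincaré inequality for strongly log-concave densities gives

$$\operatorname{Var}(u\cdot m_g)\le2E\|AG_gu\|^2\le4\delta\,E[u^TG_gu].$$

So the total covariance lies between $EG_g$ and $(1+4\delta)EG_g$. The matrix $EG_g$ is within a factor $1\pm\delta$ of a diagonal matrix. ∎

**The code.** Let $\Gamma_0$ be a cubic graph, and form $\Gamma$ by subdividing every edge twice. Write $|\Gamma|$ for the number of vertices and $\alpha$ for the independence number. Each double subdivision raises $\alpha$ by one [15], so

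$$|\Gamma|=4|\Gamma_0|,\qquad\alpha(\Gamma)=\alpha(\Gamma_0)+\tfrac32|\Gamma_0|.\tag{11}$$

The edges of $\Gamma$ split into a set $E_1$ of disjoint three-edge stars and a matching $E_2$. Give each vertex $u$ a block $x^u$ of $n$ bits, and put $t_u=t(x^u)$. Define

$$c_1=\sum_uF(x^u)+\frac1a\sum_{uw\in E_1}(t_u-t_w)^2+\frac2a\sum_u(1-\deg u)(t_u+1),$$

$$c_2=\sum_uF'(x^u)+\frac1a\sum_{uw\in E_2}(t_u-t_w)^2.$$

Each quadratic part has the form $\frac12\|Ax\|^2$, with $\|A\|^2\le12n/(a\pi^2k^2)\le12a/\kappa$. By Lemmas 6 and 8, both constituents are $Ca\ell^2$-weak for small $a$.

Each constituent is a sum over disjoint groups of at most $4n$ bits, and only three different group functions occur. Expand these three functions in products of bits, and round the coefficients to integer multiples of $\beta$. Choose $\beta\le a/n$ so small that no group function changes by more than $a$.

Within a group, this rounding changes the probabilities in any tilt, and hence all variances, by factors $e^{O(a)}$. So the constituents remain $Ca\ell^2$-weak.

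Discard constant terms, and represent a coefficient $j\beta$ by $|j|$ copies of the corresponding parity bit, each received as $\operatorname{sign}j$. Take $\tilde x=(1,\dots,1)$. We have obtained a decoding problem of the form (1), with $N=n|\Gamma|$. Its rate and its channel depend only on $a$.

**The true beliefs.** Up to a constant and a factor $e^{O(a|\Gamma|)}$, the posterior probability of $(t_u)_u$ is $e^{U(t)/a}\prod_uz(t_u)$, where

$$U(t)=\sum_{uw\in E_1\cup E_2}(t_u-t_w)^2+2\sum_u(1-\deg u)(t_u+1).$$

Let $\sigma=\{u:t_u>0\}$, let $e(\sigma)$ count the edges inside $\sigma$, and put $\Delta_u=\Delta(t_u)$. Replacing each $t_u$ by $\pm1$ shows that

$$U(t)=4\big(|\sigma|-2e(\sigma)\big)+O\Big(\sum_u(\Delta_u+\Delta_u^2)\Big).\tag{12}$$

Consider the configuration in which every $t_u$ maximizes $z$, with positive sign exactly on a maximum independent set. By Lemma 7, all its $\Delta_u$ are below $3\sqrt\kappa$.

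There are $(n+1)^{|\Gamma|}$ configurations, so the expected log-weight is at least the largest log-weight minus $|\Gamma|\log(n+1)$. Since $a\ell\to0$, comparison with the chosen configuration gives

$$E\Big[U(t)+a\sum_u\log\frac{z(t_u)}{z_*}\Big]\ge4\alpha(\Gamma)-C\sqrt\kappa\,|\Gamma|.$$

We have $a\lambda\to\infty$. So when $\Delta_u\ge3\sqrt\kappa$, the penalty $a\kappa\lambda\Delta_u^2$ from Lemma 7 exceeds the corresponding error term of (12) by at least $\Delta_u$. For the other vertices, that error term and $\Delta_u$ are both $O(\sqrt\kappa)$. Therefore

$$E\Big[4\big(\alpha(\Gamma)-|\sigma|+2e(\sigma)\big)+\sum_u\Delta_u\Big]\le C\sqrt\kappa\,|\Gamma|.$$

Deleting one endpoint of each edge inside $\sigma$ shows that $|\sigma|-e(\sigma)\le\alpha(\Gamma)$. Hence

$$\alpha(\Gamma)-|\sigma|+2e(\sigma)\ge\big|\alpha(\Gamma)-|\sigma|\big|.$$

Also, $\sum_ut_u$ differs from $2|\sigma|-|\Gamma|$ by at most $\sum_u\Delta_u$, and its mean is $\sum_i\eta_i/(\pi k)$. It follows that every estimate $\hat\eta$ with error at most $\sqrt\kappa\,k/n$ satisfies

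$$\Big|\frac12+\frac{\sum_i\hat\eta_i}{2\pi k|\Gamma|}-\frac{\alpha(\Gamma)}{|\Gamma|}\Big|\le C\sqrt\kappa.\tag{13}$$

**Polynomial-time corrections.** There is an absolute $\delta_0>0$ such that it is NP-hard to estimate $\alpha(\Gamma_0)/|\Gamma_0|$ within $\delta_0$ on cubic graphs [9]. For small $\kappa$, (11) and (13) give such an estimate. When $a$ is fixed, the three group functions are fixed finite data. The reduction is therefore deterministic and takes polynomial time.

**Local corrections.** Form the graph joining each parity bit to the information bits it contains. Label it with the received word, the constituent of each parity bit, and the equilibrium $(\xi_1^*,\xi_2^*)$. Call a rule *local* if $\hat\eta_i$ depends only on the isomorphism type of a ball of fixed radius around $i$. The rule and its radius may depend on $\epsilon$ and $\beta$.

The curvature correction of [12, Theorem 5] is local, as is every fixed order of that expansion. Its terms are joint cumulants of bits and parity bits under $p_0$, linked by the diagonal matrix $G_0^{-1}$. Such a cumulant vanishes unless the supports of its arguments are connected.

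There are cubic graphs $\Gamma_0$ of arbitrarily large girth with $\alpha(\Gamma_0)/|\Gamma_0|\le6/13$ [4]. The bipartite double cover of such a graph has independence ratio $1/2$. Build the code from each of the two graphs.

Each group of the first code lifts to two disjoint copies in the second. The equilibrium therefore lifts, and by uniqueness the lift is the equilibrium of the second code. For large girth, corresponding labelled balls are isomorphic. So a local rule has the same average output on both codes.

By (11), however, the two values of $\alpha(\Gamma)/|\Gamma|$ differ by at least $1/104$. For small $\kappa$, (13) must fail on one of the codes.

Now fix $\kappa$ small enough for both arguments, and take $a$ to be a small constant times $\epsilon/\log^2(1/\epsilon)$. The constituents are then $\epsilon$-weak, and $\sqrt\kappa\,k/n$ is of order $a^2$. This proves the lower bound.

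**Theorem 2.** *There are absolute constants $\epsilon_0,C>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ there is a family of codes and received words of the form (1), with fixed rate and channel, whose constituents are $\epsilon$-weak and split into independent groups of size bounded in terms of $\epsilon$. Put*

$$\tau(\epsilon)=\frac{\epsilon^2}{C\log^4(1/\epsilon)}.$$

*(a) It is NP-hard to compute an estimate of $\eta$ with error at most $\tau(\epsilon)$ on this family.*

*(b) Every local rule, including the equilibrium with its curvature correction, has error greater than $\tau(\epsilon)$ on some member of the family.* ∎

## 5 Discussion

For $\epsilon$-weak constituents, the worst-case error of the turbo equilibrium is $\epsilon^{2+o(1)}$. No local correction reduces it by more than a power of $\log(1/\epsilon)$. Unless P = NP, no polynomial-time algorithm does so either, even when each constituent can be decoded in linear time.

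The expansion of [12] remains valid for a fixed model whose interactions are scaled to zero. Theorem 2 shows that the weakness parameter cannot bound its remainder at any order above two.

The theorem also limits the results on products of two distributions. An approximation scheme for the normalizing constant under all fields would yield the marginals. So, unless NP = RP, the schemes of [6, 14] have no extension to all pairs of $\epsilon$-weak factors, for any $\epsilon>0$.

Several questions remain. Our two bounds differ by logarithmic factors. Theorem 1 concerns the equilibrium, which maximizes a strongly concave function; we have not shown that the usual iteration reaches it from every starting point. Weakness is a strong assumption, and we do not claim it for recursive convolutional constituents at practical noise levels. Finally, the received words in Theorem 2 are chosen adversarially. We do not know whether the same limit holds for typical channel outputs.

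## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. (2021) Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. (2023) Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466.

[3] R. Bauerschmidt and T. Bodineau. (2019) A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276:2582–2588.

[4] B. Bollobás. (1981) The independence ratio of regular graphs. *Proceedings of the AMS*, 83:433–436.

[5] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. (2006) Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232:222–258.

[6] X. Chen and K. Liu. (2026) An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

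[7] Y. Chen and R. Eldan. (2022) Localization schemes: A framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

[8] M. Chertkov and V. Y. Chernyak. (2006) Loop series for discrete statistical models on graphs. *Journal of Statistical Mechanics*, P06009.

[9] M. Chlebík and J. Chlebíková. (2006) Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354:320–338.

[10] K. R. Davidson and S. J. Szarek. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pages 317–366.

[11] A. T. Ihler. (2007) Accuracy bounds for belief propagation. In *Uncertainty in Artificial Intelligence*.

[12] S. Ikeda, T. Tanaka, and S. Amari. (2002) Information geometrical framework for analyzing belief propagation decoder. In *Advances in Neural Information Processing Systems*, vol. 14, pages 407–414.

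[13] N. Ohsaka and T. Matsuoka. (2021) Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148.

[14] OpenAI. (2026) Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.

[15] S. Poljak. (1974) A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309.

[16] T. J. Richardson. (2000) The geometry of turbo-decoding dynamics. *IEEE Transactions on Information Theory*, 46:9–23.

[17] P. Rusmevichientong and B. Van Roy. (2000) An analysis of turbo decoding with Gaussian densities. In *Advances in Neural Information Processing Systems*, vol. 12.

[18] A. Sly. (2010) Computational transition at the uniqueness threshold. In *IEEE Symposium on Foundations of Computer Science*, pages 287–296.

[19] D. Straszak and N. K. Vishnoi. (2017) Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581.
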